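# Recovering the latent network of related DAGs can require exponentially many individuals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical models for related networks often draw each individual's network from a Gibbs distribution centered on a latent network, with structural Hamming distance as the energy. For dynamic Bayesian networks, Oates, Korkola, Gray and Mukherjee gave a bound under which the posterior concentrates on the latent network geometrically fast in the number of individuals. We ask how good such a bound can be when the networks range over all directed acyclic graphs (DAGs) on $P$ vertices, with no known ordering and no degree restriction. In this setting acyclicity can remove a latent edge from almost every individual. For each fixed inverse temperature $\lambda$, exact recovery of the worst-case latent network needs at least $\{2/(1+e^{-\lambda})\}^{P-o(P)}$ individuals, however much data each provides. When the individual networks are observed and $P,\lambda\to\infty$, the logarithm of the number required is $(1+o(1))P\,\Phi(Pe^{-\lambda})+O(\log P)$, for an explicit function $\Phi$ that has three phases and increases to $\log 2$. The matching upper bound rests on an extremal inequality for the probability that a DAG stays acyclic when random edges are added.

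## 1. Introduction

Studies of biological networks increasingly involve a panel of units, such as patients or cell lines, each with a network of its own. A common way to relate these networks is to treat them as random perturbations of one latent network $G$ [Werhli and Husmeier (2008), Penfold et al. (2012)]. The latent network passes information between individuals, and it is often reported as a scientific result in its own right. It is therefore useful to know how large a panel is needed to estimate it.

Oates et al. (2014) formulate this approach, which they call joint network inference (JNI), for a general class $\mathcal G$ of graphs. They develop its theory for dynamic Bayesian networks (DBNs). Their information sharing theorem is derived from a bound of the form

$$
\mathbb E\,p(\overline G\mid \mathbf Y)>1-|\mathcal G|\,\varepsilon^J, \tag{1}
$$

where $\overline G$ is the true latent network, $\mathbf Y$ is the data on $J$ individuals and $\varepsilon<1$. The dependence of $\varepsilon$ on the number $P$ of variables is left open. In a DBN all edges point forward in time, so no edge can exclude another by completing a cycle. This paper determines what happens for static DAGs, where that protection is absent.

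An example shows the size of the effect. Take $P=200$, suppose that every individual network is observed without error, and set the prior so that each edge status would be copied from $G$ with probability about $0.996$ if there were no constraint. For DBNs, five individuals recover any latent network with probability above $0.97$. For static DAGs, reaching probability $3/4$ takes more than $7\times10^{12}$ individuals in the worst case.

Our results concern exact, worst-case recovery under the structural Hamming prior with known inverse temperature $\lambda$. There are three.

- *Lower bound.* We construct a latent DAG with an edge that is exponentially rare among individuals, for every fixed $\lambda$. For any observation model, the constant in (1) is then exponentially close to one. A variant hides a number of edges proportional to $P$.
- *Sharp exponent.* As $P,\lambda\to\infty$, no latent DAG is harder than ours at the level of exponents, and a simple estimator based on the individual networks attains the exponent. We also locate the onset of the effect, at $P^2e^{-\lambda}=8\log P$.
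- *An extremal inequality.* Add random edges to the disjoint union of two DAGs and condition on acyclicity. We show that the chance that no edge leads from the second DAG to the first is smallest when both DAGs are empty, up to a factor $e^{o(P)}$, as $P\to\infty$ and the edge probability tends to zero.

In related problems few units are needed. Logarithmically many draws recover the center of a Mallows distribution on rankings [Caragiannis, Procaccia and Shah (2016)], and the dependence on dimension is also logarithmic for the support union of random precision matrices [Zhang, Zheng and Honorio (2021)]. Lunagómez, Olhede and Wolfe (2021) study distance-based models for populations of graphs. For static DAGs, Oates et al. (2016) give an exact joint estimation algorithm under a pairwise prior with no latent network. Scutari et al. (2026) count the DAGs near a given one in order to calibrate a prior. We know of no earlier exponential lower bound on the number of individuals in the latent DAG model.

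Two lines of work are technically closer. First, our prior is a Boolean product distribution truncated to the acyclic graphs. Fotakis, Kalavasis and Tzamos (2020) showed that truncated product distributions can be learned efficiently if they are "fat", meaning that each coordinate can often be flipped without leaving the support; see also Chauhan and Panageas (2026). The estimator in Proposition 1 adapts their idea. They take fatness as an assumption, whereas our task is to evaluate the corresponding quantity for DAGs. Second, the probability that a random digraph is acyclic is known precisely for constant edge probability [Bender et al. (1986)] and in the sparse regime [Dovgal et al. (2024)]. Those results correspond to an empty latent network. We need an inequality that holds for all latent networks at once.

Section 2 reduces the problem, for a general class of graphs, to a single edge probability. Section 3 states the results for DAGs, Section 4 works out the example above and Section 5 discusses consequences and limitations. Proofs are collected in the appendices.

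## 2. Latent network recovery: The general case

### 2.1. Hierarchical model

Let $\mathcal G$ be a class of directed graphs on $P\ge4$ vertices. Write $uv$ for the edge from $u$ to $v$, and $\|H-G\|$ for the number of edges in exactly one of $H$ and $G$. Given $G\in\mathcal G$, the individual networks $G^1,\dots,G^J$ are independent with

$$
\mathbb P_G(G^j=H)=\frac{e^{-\lambda\|H-G\|}}{\sum_{H'\in\mathcal G}e^{-\lambda\|H'-G\|}},\qquad H\in\mathcal G. \tag{2}
$$

The data $\mathbf Y$ depend on $G$ only through $G^1,\dots,G^J$, and $\lambda>0$ is known. We use the abbreviations

$$
q=e^{-\lambda},\qquad h=\frac1{1+q},\qquad \delta=1-h,\qquad \theta=-\log h,\qquad \kappa=(1-\sqrt q)^2 .
$$

Here $h$ is the elicitation parameter $h_\lambda$ of Oates et al. (2014).

Let $J^*$ be the smallest $J\ge 1$ for which some estimator $\hat G(G^1,\dots,G^J)$ satisfies $\mathbb P_G(\hat G\ne G)\le1/4$ for every $G\in\mathcal G$. Estimators may be randomized. Since $\mathbf Y$ can be simulated from the individual networks, a lower bound on $J^*$ applies to every likelihood, design and per-individual sample size.

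### 2.2. Visibility

Call $\mathbb P_G(uv\in G^1)$ the *visibility* of the edge $uv\in G$, and let

$$
\nu=\min_{G\in\mathcal G}\ \min_{uv\in G}\ \mathbb P_G(uv\in G^1).
$$

**Proposition 1.** *Suppose that $\mathcal G$ is closed under edge deletion and contains a nonempty graph. Then*

$$
\frac1{2\nu}\le J^*\le\frac{3\log(4P^2)}{\kappa\nu}.
$$

*If $\overline G$ is drawn from the flat prior, then $1-\mathbb E\,p(\overline G\mid\mathbf Y)\ge(1-\nu)^J/|\mathcal G|$ for every observation model. If the individual networks are observed, then also $1-\mathbb E\,p(\overline G\mid\mathbf Y)\le2P^2e^{-2\kappa\nu J/3}$.*

**Proof.** See Appendix A. $\square$

Thus (1) can hold for all $J$ only if $1-\varepsilon\le\nu$, and a larger prefactor does not change this.

For unrestricted DBNs, and for DAGs with a known ordering, the edges of $G^1$ are independent and $\nu=h\ge1/2$. An in-degree bound $c\ge1$ on a DBN costs at most a factor of order $P$. To see this, fix a latent parent $i$ of some vertex and consider an individual parent set that omits $i$. If it has fewer than $c$ members, add $i$. Otherwise exchange one of its nonlatent members for $i$. These operations multiply the weight by $q^{-1}$ and $q^{-2}$, and an image has at most one preimage of the first kind and $P$ of the second. Hence $1/\nu\le1+q+Pq^2$.

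## 3. Latent network recovery: Static DAGs

From now on $\mathcal G$ is the class of all DAGs on $P$ vertices.

### 3.1. A network with hidden edges

Take disjoint vertex sets $A,U,V,B$ with $|U|=|V|=k$ and $|A|=|B|=\lfloor P/2\rfloor-k$. A *bow tie of width $k$* has all edges from $A$ to $U$, all edges from $V$ to $B$, and an arbitrary set of *middle edges* from $U$ to $V$. The *simple bow tie* has $k=1$ and its middle edge present:

$$
A\longrightarrow u\longrightarrow v\longrightarrow B .
$$

An individual can keep $uv$ only if it has no path from $v$ to $u$. Informally, when perturbations are rare it must avoid about $P^2/4$ possible edges from $B$ to $A$, which has probability about $e^{-qP^2/4}$. When perturbations are frequent, the added edges arrange the vertices in a nearly random order. That order must put $A$ before $B$, which has probability about $2^{-P}$.

### 3.2. The number of individuals required

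The following function interpolates between these two regimes:

$$
\Phi(x)=\begin{cases}
x/4, & 0\le x\le1,\\[2pt]
\log x+\dfrac1{2x}-\dfrac x4, & 1\le x\le2,\\[6pt]
\log2-\dfrac1{2x}, & x\ge2 .
\end{cases}
$$

It is increasing and concave.

**Theorem 1.** *Along any sequence with $P\to\infty$ and $\lambda\to\infty$,*

$$
\log J^*=(1+o(1))\,P\,\Phi(Pe^{-\lambda})+O(\log P).
$$

*The same formula holds for $\log(1/\nu)$, and for minus the logarithm of the visibility of the middle edge in the simple bow tie.*

For nearly homogeneous populations we can determine $\nu$ up to a constant factor.

**Theorem 2.** *There is an absolute constant $c_0>0$ such that, whenever $Pq\le1/2$,*

$$
c_0\bigl(1+qe^{qP^2/4}\bigr)\le\frac1\nu\le2\bigl(1+qe^{qP^2/4}\bigr).
$$

*In particular, if $P^2e^{-\lambda}=\mu\log P$ with $\mu>0$ fixed, then $J^*=P^{\max(0,\;\mu/4-2)+o(1)}$.*

In this regime $P^2e^{-\lambda}$ is asymptotically the expected number of edge changes in the unconstrained model. So $J^*$ starts to grow as a power of $P$ once individuals are allowed more than $8\log P$ changes in the whole network.

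**Theorem 3.** *Fix $\lambda>0$ and let $P\to\infty$.*

(i) *With $C$ an absolute constant,*

$$
\log(2h)\le\liminf\frac{\log J^*}P\le\limsup\frac{\log J^*}P\le\min\Bigl\{\frac\lambda2,\ \log2+C(1+\lambda)e^{-\lambda/2}\Bigr\}.
$$

(ii) *If $G$ is a bow tie of width $k=O(\sqrt P)$, the probability that $G^1$ has any edge from $U$ to $V$ is at most $e^{\lambda k^2}(2h)^{-P+o(P)}$, uniformly over the middle edges of $G$.*

**Proof of Theorems 1–3.** See Appendix C. $\square$

The ratio of the two bounds in (i) tends to one both as $\lambda\to0$ and as $\lambda\to\infty$.

Part (ii) shows that the loss is not confined to one edge. Conditionally on having no edge from $U$ to $V$, the law of $G^1$ does not depend on the middle edges of $G$. Take $k^2\sim P\log(2h)/(2\lambda)$ and $J\le(2h)^{P/3}$. Then all $2^{k^2}$ bow ties give data within total variation distance $o(1)$ of one common law. If the middle edges are chosen by fair coin tosses, every estimator misclassifies an expected fraction $1/2-o(1)$ of them.

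### 3.3. Degree restrictions

An edge can be exponentially rare at fixed $\lambda$ only if both of its ends have large degree.

**Proposition 2.** *Let $uv$ be an edge of a DAG $G$, and let $d$ be the smaller of the in-degree of $u$ and the out-degree of $v$. Then $\mathbb P_G(uv\in G^1)\ge q^d/(2P)$.*

**Proof.** See Appendix C. $\square$

The upper bound in Proposition 1 uses only the visibility of the edges of the true network. Therefore $6Pe^{c\lambda}\log(4P^2)/\kappa$ observed networks suffice whenever the latent in-degree is at most $c$.

## 4. A worked example

Let $P=200$ and $\lambda=5.5$, so that $h\approx0.996$. For unrestricted DBNs, an edgewise majority vote among five individuals fails with probability at most $10\delta^3P^2<0.03$.

For DAGs, Appendix C shows that

$$
\nu\le\frac{e^{-\theta P^2/4+2\theta P}\,(1+qe^{\theta P/2})^P}{q\,\{1+P\delta+\log(1-P\delta)\}} \tag{3}
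$$

whenever $P$ is even, $P\delta<1$ and the denominator is positive. Here the right-hand side is below $6.4\times10^{-14}$. Proposition 1 then gives $J^*>7\times10^{12}$.

## 5. Discussion

Geometric convergence in $J$ survives the passage from DBNs to static DAGs when the individual networks are observed, but its rate can be exponentially small in $P$. The cause lies in the population model, so better measurements or algorithms cannot remove it. A known ordering removes it, and so does a bound on the latent in-degree. Elicitation is also affected. For unrestricted DBNs, $h$ is the probability that an individual retains a given latent edge. For DAGs that probability can be below $10^{-13}$ while $h$ exceeds $0.99$.

The results have three limitations. They concern the worst-case latent network, and a hidden edge matters little for predicting individual networks, because individuals almost never have it. The upper bounds assume that the individual DAGs are observed. Observational data may reveal only Markov equivalence classes, for which heterogeneity can also be helpful [Chang and Taskin (2026)], and there we prove only the lower bounds. Finally, for fixed $\lambda$ we have bounded the base of the exponential but have not determined it.

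## Appendix A: Proof of Proposition 1

*Lower bounds.* Let $G$ and $uv$ attain $\nu$, and put $G'=G-uv$. For every $H$ we have $q^{\|H-G\|}\ge q\cdot q^{\|H-G'\|}$, with equality when $uv\notin H$. It follows from (2) that $\mathbb P_G(G^1=H)\le\mathbb P_{G'}(G^1=H)$ whenever $uv\notin H$. Hence every estimator satisfies

$$
\mathbb P_G(\hat G\ne G)+\mathbb P_{G'}(\hat G\ne G')\ge\mathbb P_G(uv\notin G^j\text{ for all }j)=(1-\nu)^J\ge1-J\nu .
$$

This gives $J^*\ge1/(2\nu)$. Applying it to a draw from the posterior gives the lower bound on $1-\mathbb E\,p(\overline G\mid\mathbf Y)$.

*Upper bounds.* For a candidate edge $uv$, give individual $j$ the vote

$$
\xi^j=\begin{cases}1,&uv\in G^j,\\-1,&uv\notin G^j\text{ and }G^j+uv\in\mathcal G,\\0,&\text{otherwise.}\end{cases}
$$

Include $uv$ in $\hat G$ when $\sum_j\xi^j\ge\tau$, where $\tau=2\kappa\nu J/(3\lambda)$. Deleting $uv$ is a bijection from the graphs with vote $1$ to those with vote $-1$.

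If $uv\notin G$, then $\mathbb P(\xi^j=1)=q\,\mathbb P(\xi^j=-1)$, so $\mathbb E\,q^{-\xi^j}=1$. By Markov's inequality the edge is included with probability at most $q^\tau$.

If $uv\in G$, then $\mathbb P(\xi^j=-1)=q\,\mathbb P(\xi^j=1)$, so $\mathbb E\,q^{\xi^j/2}=1-\kappa\,\mathbb P(\xi^j=1)\le e^{-\kappa\nu}$. The edge is omitted with probability at most $q^{-\tau/2}e^{-\kappa\nu J}$.

Both bounds equal $e^{-2\kappa\nu J/3}$. Thus $\mathbb P_G(\hat G\ne G)\le P^2e^{-2\kappa\nu J/3}$, which gives the bound on $J^*$. Finally,

$$
1-\mathbb E\,p(\overline G\mid\mathbf Y)=\mathbb E\Bigl\{1-\sum_Gp(G\mid\mathbf Y)^2\Bigr\}\le2\,\mathbb E\Bigl\{1-\max_Gp(G\mid\mathbf Y)\Bigr\}.
$$

The last expectation is the Bayes error, which is at most the worst-case error of $\hat G$. $\square$

## Appendix B: Acyclicity probabilities

Let $D$ be the random digraph without loops in which each edge is present independently with probability $\delta$. For a DAG $F$ on the same vertices, let

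$$
\alpha(F)=\mathbb P(F\cup D\text{ is acyclic}).
$$

Write $\alpha(n)$ when $F$ has $n$ vertices and no edges. Adding edges to $F$ cannot increase $\alpha(F)$, and a disjoint union satisfies $\alpha(F_A\sqcup F_B)\le\alpha(F_A)\alpha(F_B)$. Define

$$
\gamma(y)=(y-1-\log y)\mathbf 1_{y\ge1},\qquad I(n)=\int_0^n\gamma(\theta r)\,dr .
$$

The function $\gamma$ is nondecreasing, and $\gamma(y)\le y$ for $y\ge0$.

### B.1. A representation by clocks

Give each vertex an independent exponential clock of rate $\theta$, so that it stays silent for a time $s$ with probability $h^s$. A vertex is *marked* at time $s$ if its own clock, or that of one of its ancestors in $F$, has rung before $s$. Let $N(s)$ be the number of marked vertices, and put

$$
\Omega_F=\{N(k)\le k\text{ for all integers }k\ge0\}.
$$

For empty $F$ this is a condition of the parking-function type familiar from graph searches [Gessel and Sagan (1996)]. The next proof uses the inclusion–exclusion over sources of Robinson (1973).

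**Lemma 1.** $\alpha(F)=\mathbb P(\Omega_F)$.

**Proof.** Both sides equal one when there are no vertices. We show that for $n\ge1$ vertices both satisfy

$$
\varphi(F)=\sum_S(-1)^{|S|-1}h^{|S|(n-1)}\varphi(F-S),
$$

where $S$ runs over the nonempty sets of sources of $F$.

If $F\cup D$ is acyclic, some source of $F$ receives no edge of $D$. This happens for all members of $S$ with probability $h^{|S|(n-1)}$, and acyclicity is then equivalent to acyclicity off $S$. Inclusion–exclusion gives the recursion for $\alpha$.

On $\Omega_F$ some vertex is unmarked at time $n-1$, so some source is silent until then. All members of $S$ are silent until then with probability $h^{|S|(n-1)}$. In that case the marking processes of $F$ and $F-S$ agree up to time $n-1$, so $\Omega_F$ is equivalent to $\Omega_{F-S}$. Inclusion–exclusion gives the same recursion. $\square$

### B.2. The extremal inequality

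**Lemma 2.** *Let $F_A$ and $F_B$ be DAGs on disjoint sets $A$ and $B$ with $|A|+|B|=P$. For every integer $L\ge1$,*

$$
\frac{\alpha(F_A\sqcup F_B)}{\alpha(F_A)\,\alpha(F_B)}\le(L+1)^{2\lceil P/L\rceil}\exp\{2\theta LP+I(|A|)+I(|B|)-I(P)\}.
$$

By Lemma 4 below, empty graphs attain the main term. The idea is to take two marking processes that respect the barrier jointly and to change the time scale of each so that it respects the barrier alone.

**Proof.** *Step 1: histories.* Let $W=\lceil P/L\rceil$. All sums and products over $w$ run from $1$ to $W-1$. A *history* of side $X\in\{A,B\}$ is a possible sequence $\varnothing=C_0\subseteq\dots\subseteq C_{W-1}$ of its marked sets at the times $wL$. We omit the superscript $X$ when discussing one side.

Put $N_w=|C_w|$ for $w<W$, and set $N_W=|X|$ by convention. Let $j_w$ count the vertices of $C_w\setminus C_{w-1}$ that have no ancestor in that set. The marked set passes from $C_{w-1}$ to $C_w$ exactly when these $j_w$ clocks ring and the clocks outside $C_w$ do not. Over a period of length $\ell$ this has probability

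$$
g_w(\ell)=h^{\ell(|X|-N_w)}(1-h^\ell)^{j_w}.
$$

Call a pair of histories *admissible* if $N_w^A+N_w^B\le wL$ for $0\le w\le W$. The condition at $w=W$ is automatic. By Lemma 1,

$$
\alpha(F_A\sqcup F_B)\le\sum_{\text{admissible pairs}}\ \prod_X\prod_wg_w^X(L). \tag{4}
$$

*Step 2: smoothing.* Fix an admissible pair. For each side define

$$
f_w=\max_{w\le i\le W}\{N_i-(i-w)L\},\qquad\Delta_w=f_w-f_{w-1}.
$$

Then $f_0=0$, $f_W=|X|$ and $f_w\ge N_w$. Since $f_{w-1}=\max(N_{w-1},f_w-L)$, we have $\Delta_w\in\{0,\dots,L\}$. If $\Delta_w<L$, then $f_{w-1}=N_{w-1}$, and therefore $j_w\le N_w-N_{w-1}\le\Delta_w$. Moreover,

$$
f_w^A+f_w^B\le wL. \tag{5}
$$

Indeed, if $i$ is the larger of the two maximizing indices, the left side is at most $N_i^A+N_i^B-(i-w)L$.

*Step 3: change of time.* For each side put $y_w=\theta(|X|-f_w)$ and

$$
\ell_w=\begin{cases}L,&\Delta_w\ge Ly_w,\\ \Delta_w/\min(1,y_w),&\Delta_w<Ly_w.\end{cases}
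$$

Thus $\Delta_w\le\ell_w\le L$. Let $\tau_w=L+\ell_1+\dots+\ell_w$, so that $\tau_w\ge L+f_w\ge f_{w+1}$ for $0\le w<W$. Let $E_X$ be the event that the marked set of $F_X$ equals $C_w$ at time $\tau_w$ for all $0\le w<W$.

We claim that $E_X\subseteq\Omega_{F_X}$. On $E_X$ nothing is marked up to time $\tau_0$. For $\tau_{w-1}<k\le\tau_w$ we have $N(k)\le N_w\le f_w\le\tau_{w-1}<k$. For $k>\tau_{W-1}\ge|X|$ the constraint is vacuous. This proves the claim.

Now $\mathbb P(E_X)=h^{L|X|}\prod_wg_w(\ell_w)$. By concavity, $(1-h^L)/(1-h^\ell)\le L/\ell$ for $0<\ell\le L$. By Step 2, either $j_w\le\Delta_w$ or $\ell_w=L$. Also $\theta(|X|-N_w)\ge y_w$. These facts give

$$
\log\frac{\prod_wg_w(L)}{\mathbb P(E_X)}\le\theta L|X|+\sum_w\Bigl\{\Delta_w\log\frac L{\ell_w}-(L-\ell_w)y_w\Bigr\}. \tag{6}
$$

When $\Delta_w=0$ we have $j_w=0$, and the logarithmic term is read as zero.

*Step 4: the cost of the change.* We drop the subscript $w$ and claim that, for every $z\in(0,1]$,

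$$
\Delta\log\frac L\ell-(L-\ell)y\le\Delta\gamma(y)-\Delta\log z-(1-z)Ly. \tag{7}
$$

If $\Delta\ge Ly$, the left side is zero and the right side is at least $(1-z)(\Delta-Ly)\ge0$. If $\Delta<Ly$, the left side equals $\Delta\gamma(y)+\Delta\log(Ly/\Delta)+\Delta-Ly$. Then (7) follows from $\Delta\log(zLy/\Delta)\le zLy-\Delta$.

Apply (7) to both $A$ and $B$ with $z_w=\min\{1,1/(\theta(P-wL))\}$. Since $\gamma$ is nondecreasing, $\sum_w\Delta_w\gamma(y_w)\le I(|X|)$. With $s_w=f_w^A+f_w^B$, the remaining terms add up to

$$
\sum_w\bigl\{-(s_w-s_{w-1})\log z_w-(1-z_w)\theta L(P-s_w)\bigr\}.
$$

The sequence $-\log z_w$ is nonnegative and nonincreasing, so this expression is nondecreasing in each of $s_1,\dots,s_{W-1}$. By (5) it is at most its value at $s_w=wL$, which is

$$
-L\sum_w\gamma(\theta(P-wL))\le-I(P)+L\gamma(\theta P)\le-I(P)+\theta LP .
$$

Together with (6), this shows that

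$$
\prod_X\prod_wg_w^X(L)\le e^{2\theta LP+I(|A|)+I(|B|)-I(P)}\,\mathbb P(E_A)\,\mathbb P(E_B).
$$

*Step 5: summation.* Each side has at most $(L+1)^W$ possible sequences $f$, and $f$ determines the times $\tau_w$. Distinct histories with the same $f$ therefore give disjoint events $E_X\subseteq\Omega_{F_X}$, whose probabilities sum to at most $\alpha(F_X)$. Substituting in (4) proves the lemma. $\square$

A sharper bound is available when one side is a single vertex.

**Lemma 3.** *If $F$ has $n$ vertices and $b$ is a new isolated vertex, then $\alpha(F\sqcup\{b\})\le(n+1)h^n\alpha(F)$.*

**Proof.** Let $N$ be the marking process of $F$. On $\Omega_{F\sqcup\{b\}}$, let $j$ be the largest $k\in\{0,\dots,n\}$ with $N(k)=k$. The clock of $b$ must be silent until time $j$, which contributes a factor $h^j$. The $n-j$ unmarked clocks of $F$ must be silent during $[j,j+1)$, which contributes $h^{n-j}$. By memorylessness, cutting out this silent interval leaves a copy of the marking process of $F$. That copy must respect the barrier, since $N(k)\le k-1$ for $j<k\le n$. Each value of $j$ thus contributes at most $h^n\alpha(F)$. $\square$

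### B.3. The empty graph

The following estimates are cruder than those of Bender et al. (1986) and Dovgal et al. (2024). We prove them because (i) and (ii) are needed uniformly in $\theta$.

**Lemma 4.** *Let $n\ge1$.*

(i) $\log\alpha(n)\le\theta n-I(n)$.

(ii) *If $L\ge1$ is an integer with $\theta L\le1/2$, then $\log\alpha(n)\ge-I(n)-3\theta Ln-(n/L)\log(eL)-\log(en)$.*

(iii) *If $n\delta<1$, then $\alpha(n)\ge1+n\delta+\log(1-n\delta)$. This exceeds $3/4$ when $n\delta\le1/2$.*

(iv) *For fixed $\lambda$, put $c_n=\alpha(n)/\{n!\,h^{n(n-1)/2}\}$. Then $n^{-1}\log c_n$ has a finite limit.*

**Proof.** (i) The waiting times $T_R$ with $R=n,\dots,1$ clocks still silent are independent exponentials of rates $\theta R$. The barrier requires $\sum_{R'\ge R}(T_{R'}-1)\ge-1$ for every $R$. Let $m_R=\max(\theta R-1,0)$. Multiplying these constraints by $m_R-m_{R-1}\ge0$ and summing gives $\sum_Rm_R(T_R-1)\ge-m_n$. Since $\mathbb E\,e^{m_R(T_R-1)}=e^{-\gamma(\theta R)}$, Markov's inequality yields

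$$
\log\alpha(n)\le m_n-\sum_{R=1}^n\gamma(\theta R)\le\theta n-I(n).
$$

(ii) Suppose first that $\theta n\le1$. The waiting times then dominate $n$ independent standard exponentials. Their sum is at least $n$ with probability at least $1/e$, since any log-concave variable is at least its mean with that probability [Lovász and Vempala (2007)]. On this event, some cyclic shift has its $i$th partial sum at least $i$ for every $i$. By exchangeability, $\alpha(n)\ge1/(en)$.

In general, let $K\ge0$ be the least integer with $\theta(n-KL)\le1$, and put $R_w=n-wL$. The barrier is respected if three things happen: no clock rings before time $L$; exactly $L$ clocks ring in each of the next $K$ periods of length $L$; and the remaining $R_K$ clocks then respect their own barrier. Hence

$$
\alpha(n)\ge h^{Ln}\,\alpha(R_K)\prod_{w=1}^K\binom{R_w+L}L(1-h^L)^Lh^{LR_w}.
$$

We have $1-h^L\ge\theta Le^{-\theta L}$ and $L!\le eL(L/e)^L$. Also $y=\theta R_w$ exceeds $1-\theta L$, so $y-1-\log y\le\gamma(y)+\theta L$. The $w$th factor is therefore at least

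$$
\exp\{-L\gamma(\theta R_w)-2\theta L^2-\log(eL)\}.
$$

The claim follows from $K\le n/L$ and $L\sum_w\gamma(\theta R_w)\le I(n)$.

(iii) The expected number of cycles in $D$ is at most $\sum_{j\ge2}(n\delta)^j/j$.

(iv) Every DAG on $m+n$ vertices has a set of $m$ vertices that no edge enters from outside. So $\alpha(m+n)\le\binom{m+n}mh^{mn}\alpha(m)\alpha(n)$, that is, $c_{m+n}\le c_mc_n$. Counting only the DAGs with a Hamiltonian path gives $c_n\ge\delta^{n-1}$. Fekete's lemma now applies. $\square$

## Appendix C: Proofs of the results for DAGs

### C.1. Preliminaries

Let $F$ keep each edge of $G$ with probability $1-q$, independently of the other edges and of $D$. An edge of $G$ is missing from $F\cup D$ with probability $qh=\delta$. Any other edge is present with probability $\delta$. Thus (2) is the law of $F\cup D$ conditioned on acyclicity.

For $uv\in G$, put $Z_0=\mathbb E\,\alpha(F-uv)$ and $Z_1=\mathbb E\,\alpha(F+uv)$, so that $Z_1\le Z_0$. The visibility of $uv$ is $p=hZ_1/\{qZ_0+(1-q)Z_1\}$. In particular,

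$$
\max\Bigl(1,\frac{qZ_0}{Z_1}\Bigr)\le\frac1p\le2\Bigl(1-q+\frac{qZ_0}{Z_1}\Bigr)\le\frac{2Z_0}{Z_1}. \tag{8}
$$

For $0\le s\le P$ define

$$
\Psi(s)=\theta s(P-s)+I(s)+I(P-s)-I(P).
$$

Since $I''\le\theta$, this function is concave. It is symmetric about $P/2$ and vanishes at $0$ and $P$. For $x=\theta n\ge1$ we have $I(n)=n\{x/2-1/(2x)-\log x\}$. Substitution shows that the maximum of $\Psi$ is

$$
\Psi^*=\Psi(P/2)=P\,\Phi(\theta P)\le P\log2 .
$$

Concavity then gives

$$
\Psi(s)\ge\Psi^*-|s-P/2|\log4. \tag{9}
$$

Below we take $L=\lceil\theta^{-1/2}\rceil$ and write $\omega=(1+\lambda)(1+Pe^{-\lambda/2})$. The quantities $qP$, $\theta LP$ and $\lceil P/L\rceil\log(eL)$ are all $O(\omega)$, with absolute implied constants.

### C.2. Every edge is visible enough

Let $uv$ be an edge of an arbitrary DAG $G$. Cut a topological ordering of $G$ just after $u$, obtaining an initial set $A$ and a final set $B$. Let $F_A$ and $F_B$ be the subgraphs of $F$ that they induce. No edge of $F+uv$ leads from $B$ to $A$. Requiring the same of $D$ gives the first inequality below, and monotonicity gives the second:

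$$
\alpha(F+uv)\ge h^{|A||B|}\alpha(F_A)\alpha(F_B),\qquad\alpha(F-uv)\le\alpha(F_A\sqcup F_B).
$$

Bound the last term either by $\alpha(F_A)\alpha(F_B)$ or by Lemma 2, and average over $F$. For every $\lambda>0$ this gives

$$
\log\frac{Z_0}{Z_1}\le\frac{\theta P^2}4\qquad\text{and}\qquad\log\frac{Z_0}{Z_1}\le\Psi^*+O(\omega). \tag{10}
$$

**Proof of Proposition 2.** By reversing all edges if necessary, assume that $d$ is the in-degree of $u$. Requiring that no edge of $F$ or $D$ enter $u$ gives $Z_1\ge q^dh^{P-1}\mathbb E\,\alpha(F-u)$. Deleting the edges of $F$ at $u$ and applying Lemma 3 gives $Z_0\le Ph^{P-1}\mathbb E\,\alpha(F-u)$. Now use (8). $\square$

### C.3. The middle edges of a bow tie

Let $G$ be a bow tie with the sets $A,U,V,B$ of Section 3.1, and fix $u\in U$ and $v\in V$. For a vertex set $S$ and an integer $s$, write

$$
d(S)=|A\setminus S|+|B\cap S|,\qquad\rho_s=\frac{h^{s(P-s)}\alpha(s)\alpha(P-s)}{\alpha(P)},\qquad M=\sum_Sq^{d(S)}\rho_{|S|}.
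$$

Suppose that $(F+uv)\cup D$ is acyclic, and let $S$ consist of $u$ and its ancestors in this graph. Then $v\notin S$ and no edge enters $S$ from outside. In particular, $F$ lacks the $d(S)$ edges that lead from $A\setminus S$ to $u$ or from $v$ to $B\cap S$. Also $D$ has no edge entering $S$, and it is acyclic on $S$ and on its complement. For a given $S$ these requirements are independent, so

$$
\mathbb E\,\alpha(F+uv)\le\sum_{S:\,u\in S,\,v\notin S}q^{d(S)}h^{|S|(P-|S|)}\alpha(|S|)\alpha(P-|S|)\le\alpha(P)M. \tag{11}
$$

Now take the simple bow tie. In $F-uv$ the vertex $u$ is a sink and $v$ is a source. Requiring the same in $D$ gives

$$
Z_0\ge h^{2P}\alpha(P-2)\ge h^{2P}\alpha(P),\qquad\text{so that}\qquad Z_1/Z_0\le e^{2\theta P}M. \tag{12}
$$

Every $S$ satisfies $\bigl||S|-P/2\bigr|\le d(S)+3/2$, and at most three vertices lie outside $A\cup B$. By (9),

$$
\sum_Sq^{d(S)}e^{-\Psi(|S|)}\le8e^{-\Psi^*}\sum_S(4q)^{d(S)}\le64\,e^{4qP-\Psi^*}. \tag{13}
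$$

**Proof of Theorem 2.** The upper bound follows from (8), the first part of (10) and $\theta\le q$.

For the lower bound, $Pq\le1/2$ implies that $I$ vanishes on $[0,P]$ and that $\alpha(P)\ge3/4$. Hence $\rho_s\le\frac43e^{-\Psi(s)}$. By (12) and (13), the simple bow tie has $Z_1/Z_0=O(e^{-\theta P^2/4})$. Since $\theta\ge q-q^2/2$, we have $\theta P^2/4\ge qP^2/4-1/32$. The lower bound now follows from (8). The statement about $J^*$ follows from Proposition 1. $\square$

**Proof of Theorem 1.** By Proposition 1, $\log J^*=\log(1/\nu)+O(\log\log P)$. By passing to subsequences we may treat two cases separately.

Suppose that $Pq\le1/2$. Theorem 2 and its proof show that both $\log(1/\nu)$ and the corresponding quantity for the simple bow tie equal $\log(1+qe^{qP^2/4})+O(1)$. If $q\ge P^{-2}$, this is $qP^2/4+O(\log P)$. If $q<P^{-2}$, both it and $qP^2/4$ are $O(1)$. As $qP^2/4=P\Phi(Pq)$, the result holds.

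Suppose that $Pq>1/2$. Then $\lambda\le\log(2P)$, $\omega=o(P)$ and $\Phi(Pq)\ge1/8$. By (8) and (10),

$$
\log(1/\nu)\le\Psi^*+o(P).
$$

Eventually $\theta L\le1/2$, so Lemma 4(i) and (ii) give $\rho_s\le e^{-\Psi(s)+o(P)}$ uniformly in $s$. By (8), (12) and (13), the middle edge of the simple bow tie satisfies

$$
\log(1/p)\ge\Psi^*-o(P).
$$

Finally, $\Phi$ is increasing and concave with $\Phi(0)=0$, so $\theta/q\le\Phi(\theta P)/\Phi(qP)\le1$. Since $\theta/q\to1$, we have $\Psi^*=(1+o(1))P\Phi(qP)$. $\square$

**Proof of Theorem 3.** We begin with (ii). With probability at least $q^{k^2}$, the graph $F$ has no middle edge. Given that $D$ is acyclic, a uniformly chosen topological ordering of $D$ is a uniform permutation, by symmetry. It begins with $V$ and ends with $U$ with probability at least $P^{-2k}$. When all these events occur, $F\cup D$ is acyclic. Thus $\mathbb E\,\alpha(F)\ge q^{k^2}P^{-2k}\alpha(P)$. By (11) and a union bound, the probability in (ii) is at most $k^2P^{2k}q^{-k^2}M$.

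By Lemma 4(iv), with $c_0=1$,

$$
\rho_s=\frac{c_sc_{P-s}}{c_P}\binom Ps^{-1}=e^{o(P)}\binom Ps^{-1}
$$

uniformly in $s$. We use the identity $\binom Ps^{-1}=(P+1)\int_0^1y^s(1-y)^{P-s}\,dy$ and sum over $S$ one vertex at a time, obtaining

$$
M=e^{o(P)}\int_0^1\bigl[\{y+q(1-y)\}\{1-y+qy\}\bigr]^{|A|}\,dy .
$$

The two factors in braces add up to $1+q=1/h$, so their product is at most $(2h)^{-2}$. As $2|A|=P-o(P)$ and $k^2P^{2k}=e^{o(P)}$, part (ii) follows.

For (i), use Proposition 1 to pass between $J^*$ and $1/\nu$. The lower bound is (ii) with $k=1$. For any edge $uv$ of a DAG, the parents of $u$ and the children of $v$ are disjoint. So $d\le P/2$ in Proposition 2, which gives the upper bound $\lambda/2$. The other upper bound follows from (8), (10) and $\Psi^*\le P\log2$. $\square$

**Proof of (3).** Take the simple bow tie with $P$ even. Every $S$ in the middle sum of (11) has $\bigl||S|-P/2\bigr|\le d(S)$. Hence $|S|(P-|S|)\ge P^2/4-d(S)P/2$. Using $\alpha\le1$ gives

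$$
Z_1\le e^{-\theta P^2/4}(1+qe^{\theta P/2})^P .
$$

Combine this with (8), the bound on $Z_0$ in (12) and Lemma 4(iii). $\square$
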